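# The Degree of Lyapunov Proofs for Overshoot Bounds: A Sharp Threshold at the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof of exponential stability for an ordinary differential equation (ODE) also bounds its *overshoot*, the factor by which a small disturbance can grow before it decays. This paper determines how far the overshoot bounds from Tan and Platzer's Lyapunov rule in differential dynamic logic (dL) can be improved by comparing the Lyapunov function with $\|x\|^{2p}$ instead of $\|x\|^2$. For $n$-dimensional polynomial ODEs with local overshoot at most a fixed $M>1$, the worst-case order $p$ needed to prove a fixed bound $\alpha$ is *i)* unbounded if $\alpha\le M$ and $n\ge4$, *ii)* $\Theta(n)$ if $M<\alpha<M^2$, *iii)* $n^{\Theta(1)}$ if $\alpha=M^2$, and *iv)* $\Theta(\log n)$ if $\alpha>M^2$. The lower bounds hold for linear ODEs with rational coefficients, however small a decay rate is proved. The upper bounds lose arbitrarily little of the decay rate.

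## 1 Introduction

A stable system recovers from a disturbance, but it may first move much further from its operating state. A lightly damped oscillator, for example, can turn a small displacement into a large velocity. Applications therefore need the constants in an estimate

$$\|x(t)\|\le \alpha\,\|x(0)\|\,e^{-\beta t}.$$

The overshoot $\alpha$ determines which disturbances are tolerable, and the rate $\beta$ determines how long recovery takes.

Tan and Platzer [TP21] derive Lyapunov proof rules for stability from the axioms of dL. Their rule for exponential stability takes a polynomial $v$ with $k_1^2\|x\|^2\le v\le k_2^2\|x\|^2$ near the origin, and its derivation supplies the explicit overshoot $k_2/k_1$. Only the quadratic part of $v$ affects this number, so terms of higher degree cannot improve it. The natural remedy is to compare $v$ with $\|x\|^{2p}$. The *order* $p$ then governs the cost of the method, since $v$ must have degree at least $2p$.

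This paper shows that the required order has a sharp threshold at the **square** of the true overshoot. Among $n$-dimensional systems with overshoot at most $10$, the bound $101$ can always be proved at order $O(\log n)$, whereas the bound $99$ can require order $\Omega(n)$. Both estimates are optimal. A general form of the corresponding degree has $n^{O(\log n)}$ coefficients in the first case and $2^{\Omega(n)}$ in the second.

The square arises because a linear ODE with overshoot $M$ can have two distant periodic orbits that look identical to all polynomials of degree up to a small multiple of $n$. The norm rises from about $1/M$ to about $1$ on one orbit, and from about $1$ to about $M$ on the other. No solution undergoes both amplifications, but a Lyapunov function of low degree has to allow for both.

Section 3 derives the higher-order rule and states the threshold theorem. Section 4 gives the upper bounds, and Section 5 constructs the ODEs that match them. Proofs are in Appendices A and B.

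## 2 Background: Differential Dynamic Logic

This section recalls the part of dL used below, following [TP21].

**Syntax and Semantics.** Terms are polynomials with rational coefficients. In an ODE $x'=f(x)$ over $x=(x_1,\dots,x_n)$, the right-hand sides are terms, which here contain no further parameters. The formula $[x'=f(x)\,\&\,Q]\phi$ holds in a state if $\phi$ holds along the solution for as long as it stays in the domain $Q$. The Lie derivative of a term $v$ is $\dot v=\nabla v\cdot f$. Norms are Euclidean norms and their operator norms.

**Proof Calculus.** Valid formulas of real arithmetic are provable. Five ODE rules are needed [TP21, Appendix A]:

- dI proves that $g>0$ is invariant if $\dot g\ge0$ on the domain.
- dbx proves that $g\ge0$ is invariant if $\dot g\ge hg$ on the domain, for some cofactor $h$.
- dC adds to the domain a formula already proved along the solution.
- dW proves a postcondition that follows from the domain.
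- Enc proves an open postcondition that holds initially, assuming its closure in the domain.

## 3 Quantitative Exponential Stability

This section makes the constants of exponential stability explicit and states how hard they are to prove.

### 3.1 Formal Specification

**Definition 1 (Exponential bound).** The ODE $x'=f(x)$ has the *bound* $(\alpha,\beta)$, where $\alpha,\beta>0$, if all solutions starting in some neighborhood of the origin satisfy $\|x(t)\|\le\alpha\|x(0)\|e^{-\beta t}$ for $t\ge0$.

This is expressed by the specification of [TP21, Lemma 9] without its two outer quantifiers:

$$\mathrm{EStab}_{\alpha,\beta}(x'=f(x))\equiv\exists\delta{>}0\,\forall x\,\big(\|x\|^2<\delta^2\to[y:=\alpha^2\|x\|^2;\ x'=f(x),y'=-2\beta y]\,\|x\|^2\le y\big).$$

### 3.2 Lyapunov Functions

**Lemma 2 (Lyapunov rule of order $p$).** *For an integer $p\ge1$ and positive rationals $k_1,k_2,k_3$, the following rule is derivable in dL.*

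$$\mathrm{Lyap}_E^{p}\quad\frac{\vdash\exists\gamma{>}0\,\forall x\,\big(\|x\|^2\le\gamma^2\to k_1^{2p}\|x\|^{2p}\le v\le k_2^{2p}\|x\|^{2p}\ \wedge\ \dot v\le-2pk_3v\big)}{\vdash\mathrm{EStab}_{k_2/k_1,\,k_3}(x'=f(x))}$$

The case $p=1$ is the rule of [TP21, Lemma 10], with the constants that its derivation provides.

**Definition 3 (Proof order).** The *proof order* of $\alpha$ for an ODE is the least $p$ such that the premise of $\mathrm{Lyap}_E^p$ is valid for some $v,k_1,k_2,k_3$ with $k_2/k_1\le\alpha$. It is $\infty$ if there is no such $p$. Let $D(n,M,\alpha)$ be its supremum over all $n$-dimensional ODEs that have a bound $(M,\beta)$ for some $\beta>0$.

**Theorem 4 (Threshold at the square).** *For every $M>1$ there is $c>0$ such that the following hold for each fixed $\alpha>0$.*

*i) If $\alpha\le M$, then $D(n,M,\alpha)=\infty$ for all $n\ge4$.*

*ii) If $M<\alpha<M^2$, then $D(n,M,\alpha)=\Theta(n)$, with constants depending on $M,\alpha$.*

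*iii) If $\alpha=M^2$, then $n^c\le D(n,M,\alpha)=O(n)$ for all large $n$.*

*iv) If $\alpha>M^2$, then for all large $n$,*

$$\frac{c\log n}{\log(\alpha/M^2)}\le D(n,M,\alpha)\le\left\lceil\frac{2\log n}{\log(\alpha/M^2)}\right\rceil.$$

*The lower bounds are witnessed by linear ODEs with rational coefficients and bound $(M,1)$. For an ODE with bound $(M,\beta)$, the upper bounds hold with any prescribed rational rate $k_3\in(0,\beta)$ and with $v$ homogeneous of degree $2p$.*

The upper bounds do not depend on the degree of the ODE, the size of its coefficients, or how close $k_3$ is to $\beta$. Those data can affect the radius $\gamma$, which is not estimated here. The lower bounds concern the rules $\mathrm{Lyap}_E^p$ and do not restrict other dL derivations.

### 3.3 Reduction to Linear ODEs

For a real square matrix $A$, let $\kappa_p(A)$ be the infimum of all $\kappa>0$ for which some real form $v$ of degree $2p$ satisfies

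$$\|x\|^{2p}\le v(x)\le\kappa^{2p}\|x\|^{2p},\qquad\nabla v(x)\cdot Ax\le0\qquad\text{for all }x.\tag{1}$$

Call $A$ *$M$-bounded* if $\|e^{tA}\|\le M$ for all $t\ge0$. Both notions apply to operators on any Euclidean space, by choosing an orthonormal basis.

Bounded sequences of forms of degree $2p$ have convergent subsequences. Hence a finite infimum is attained, and $\kappa_p$ is lower semicontinuous in $A$. Positive scaling of $A$ leaves $\kappa_p$ unchanged. Adding an orthogonal direct summand cannot decrease it.

**Lemma 5 (Linearization).** *Let $x'=f(x)$ have the bound $(M,\beta)$, and let $A$ be the Jacobian of $f$ at $0$.*

*i) The matrix $A+\beta I$ is $M$-bounded.*

*ii) If the premise of $\mathrm{Lyap}_E^p$ is valid, then $\kappa_p(A)\le k_2/k_1$.*

*iii) If $\kappa_p(A+\beta I)<\alpha$, then for every rational $k_3\in(0,\beta)$ the premise is valid for some rational form $v$ of degree $2p$ and rationals $k_1,k_2$ with $k_2/k_1<\alpha$.*

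It therefore suffices to estimate $\kappa_p$ on $M$-bounded matrices.

## 4 Upper Bounds

**Theorem 6 (Provable overshoot).** *There is an absolute constant $C$ such that every $M$-bounded real $n\times n$ matrix $A$ satisfies, for all $p\ge1$,*

$$\kappa_p(A)\le M\left(C\binom{n+p-1}{p}^{3}\right)^{1/p},\tag{2}$$

$$\kappa_p(A)\le M^2\big(Cnp\log(2nM)\big)^{1/p}.\tag{3}$$

Both bounds come from a quadratic Lyapunov function for the linear ODE satisfied by the tensor $x^{\otimes p}$. That ODE has overshoot at most $K=M^p$ and dimension $d=\binom{n+p-1}{p}$.

Bound (2) uses an estimate that is linear in $K$ and polynomial in $d$. The $p$-th root removes the dependence on $d$ once $p$ is a large multiple of $n$.

Bound (3) uses the fact that the decay rates of the lifted ODE lie in just $n$ intervals of the form $[r,pr]$. Each interval costs $K^2$ times a logarithm of $dpK$. The $p$-th root now removes the remaining factor once $p$ is a large multiple of $\log n$.

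## 5 Lower Bounds

This section shows that both the square and a power of $n^{1/p}$ are necessary in (3).

**Theorem 7 (Unprovable overshoot).** *Let $M>1$. In each case below there is an $M$-bounded real $n\times n$ matrix $A$ with the stated property.*

*i) For $n\ge4$ and any integer $P$: $\kappa_p(A)>M$ for all $p\le P$.*

*ii) For $\alpha<M^2$, some $c'=c'(M,\alpha)>0$, and all large $n$: $\kappa_p(A)>\alpha$ for all $p\le c'n$.*

*iii) For some $c=c(M)>0$ and all large $n$: $\kappa_p(A)>M^2n^{c/p}$ for all $p\le n^c$.*

By (3) and part iii), the worst-case value of $\kappa_p$ is $M^2n^{\Theta(1/p)}$ throughout the range $1\le p\le n^c$, for fixed $M$ and large $n$. The examples combine fast oscillators with slowly decaying modes.

### 5.1 Indistinguishable Orbits

**Definition 8 (Gap).** An operator $J$ with $e^{2\pi J}=I$ has *gap $\varrho$ up to order $P$* if there are vectors $u_+,u_-$ with $\|u_+\|=1$ and $\|u_-\|=1/\varrho$ such that every polynomial $g$ of degree at most $2P$ satisfies

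$$\int_0^{2\pi}g(e^{tJ}u_+)\,dt=\int_0^{2\pi}g(e^{tJ}u_-)\,dt.$$

A form satisfying (1) is constant on periodic orbits. For $p\le P$ it thus takes the same value at $u_+$ and $u_-$, which gives

$$\kappa_p(J)\ge\varrho\qquad(p\le P).\tag{4}$$

**Example 9 (One oscillator).** Give the plane the norm $\|u\|^2=M^2u_1^2+u_2^2$, and let $J(u_1,u_2)=(-u_2,u_1)$. Then $J$ is $M$-bounded. The vectors $u_+=(1/M,0)$ and $u_-=(0,1/M)$ lie on one orbit, so $J$ has gap $M$ up to every order.

Many oscillators with suitable frequencies nearly square this gap.

**Lemma 10 (Many oscillators).** *For each $M>1$ there are $C_M,\eta_M>0$ with the following property. Suppose that $0<\eta\le\eta_M$ and that positive integers $N,P$ satisfy*

$$N\eta^2>8\log(16/\eta)+16P\log\big(e(1+N/P)\big).\tag{5}$$

*Then some $M$-bounded operator in dimension $2N$ has gap $\varrho$ up to order $P$, where $M^2(1-C_M\eta)\le\varrho\le M^2$.*

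For fixed $\eta$, condition (5) allows $P$ proportional to $N$. This yields the linear lower bound.

### 5.2 Separated Time Scales

A gap cannot exceed $M^2$, because the mean of $\|e^{tJ}u\|^2$ lies between $M^{-2}\|u\|^2$ and $M^2\|u\|^2$. Going beyond the square requires decay.

Let $y_1,\dots,y_m$ be a basis of a Euclidean space $Y$. For $0\le j\le m$, let $\Pi_j$ keep the first $j$ coordinates in this basis and set the others to zero. For $q>1$, define

$$S_qy_k=-q^{k-m-1}y_k.$$

When $q$ is large, the flow of $S_q$ erases the coordinates one at a time, beginning with the last.

**Lemma 11 (Limiting certificate).** *Let $J$ be $M$-bounded with gap $\varrho$ up to order $P$, and suppose $\|\Pi_j\|\le M$ for all $j$. Then the orthogonal sum $J\oplus S_q$ is $M$-bounded. If $p\le P$ and $\liminf_{q\to\infty}\kappa_p(J\oplus S_q)\le\alpha$, then some polynomial $w$ on $Y$ of degree at most $2p$ satisfies*

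$$w(\Pi_jy)\le w(y),\qquad(1+\|y\|^2)^p\le w(y)\le\Gamma\,(1+\varrho^2\|y\|^2)^p\tag{6}$$

*for all $j,y$, where $\Gamma=(\alpha/\varrho)^{2p}$.*

The first condition forces $w$ to depend only weakly on the signs of the coordinates. The norm can depend on them strongly. Put

$$y^+=\sum_ky_k,\qquad y^-=\sum_k(-1)^ky_k,\qquad R=\|y^+\|/\|y^-\|.$$

The following construction is classical [Bab48, HS60].

**Lemma 12 (Conditional basis).** *For each $M>1$ there are $\theta\in(0,1)$ and $c_M>0$ such that, for every $m$, some basis of an $m$-dimensional Euclidean space has $\|\Pi_j\|\le M$ for all $j$ and $R\ge c_Mm^\theta$.*

**Lemma 13 (Cost of the signs).** *If a polynomial of degree at most $2p$ satisfies (6) with $\varrho\le M^2$, where $M>1$, then*

$$R^2\le256\,M^4\,p\,(2\Gamma)^{2M^4+1}.$$

Apart from $\Gamma$, the right-hand side depends only linearly on $p$. A loss exponential in $p$ would change the resulting overshoot bound by a constant factor and would not locate the threshold.

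## 6 Related Work

**Deductive and Polynomial Stability Proofs.** The specification, the order-one rule, and the derivation adapted in Lemma 2 are due to Tan and Platzer [TP21]. Comparison with other powers of the norm is classical [Kha02]. Jagt and Peet [JP26] use these higher-order inequalities to compute rates and gains by sum-of-squares programming. Abate et al. [AKCF20] use tensor lifts to improve peak bounds for linear systems. The idea behind (2), taking a root of the dimension loss in a lifted space, appears in approximations of the joint spectral radius [BN05, PJ08]. To the author's knowledge, the order needed for a prescribed overshoot and its threshold at $M^2$ have not been determined before.

**Limits of Stability Verification.** Lyapunov stability and global asymptotic stability of polynomial ODEs are undecidable [Kor26, SLL26]. Zhao, Zhao, and Gan [ZZG26] prove sharp exponential degree bounds for Lyapunov functions of nonlinear ODEs on a fixed ball, in terms of the ratio of Lipschitz constant to decay rate. Theorem 4 concerns a different obstruction. It occurs for linear ODEs, whose stability always has a quadratic proof.

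**Quadratic Certificates.** Estimating $\kappa_1$ is the finite-dimensional problem of similarity to a contraction semigroup. Sz.-Nagy's averaging argument [SN47] gives the constant $M^2$ for groups, and Pisier [Pis01] discusses the optimality of its exponent. For semigroups there is no such bound in infinite dimensions [Fog64, Pac69]. McCarthy and Schwartz [MS65] obtained dimension-dependent lower bounds from systems of projections. Separated decay rates on a conditional basis are a standard source of examples [LM00]. A recent preprint [Sim27] studies sharp ratios between $\kappa_1$ and the true overshoot. Lemma 15 below is only a coarse estimate of this ratio, and no novelty is claimed for it or for the case $p=1$.

**Analytic Tools.** The upper bounds use Paulsen's similarity theorem [Pau02]. Lemma 16 is a matrix-valued form of known estimates that originate with Peller [Pel82]; see [HR13, BGT21] for semigroups. The random signs in Lemma 10 follow Salem and Zygmund [SZ54].

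## 7 Conclusion

Raising the order of the Lyapunov rule makes every overshoot bound above $M$ provable. In the worst case, logarithmic order is necessary and sufficient above $M^2$, and linear order is necessary and sufficient strictly between $M$ and $M^2$. Two questions remain open: *i)* the exact growth at $\alpha=M^2$, and *ii)* whether the threshold persists for the length of arbitrary dL proofs.

## A Matrix Function Estimates

This appendix provides the estimates behind Theorem 6. Throughout, $B$ is a complex $d\times d$ matrix with $\|e^{tB}\|\le K$ for $t\ge0$. Each eigenvalue $\lambda$ is assumed to have positive *rate* $r_\lambda=-\operatorname{Re}\lambda$. Eigenvalues are counted with algebraic multiplicity.

The letter $F$ denotes a bounded analytic function on $\operatorname{Re}z<0$ with values in square matrices of any size. Write $F(B)$ for the block matrix $(F_{ij}(B))$, and put $\|F\|_s=\sup_{\operatorname{Re}z<-s}\|F(z)\|$.

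**Lemma 14 (Similarity [Pau02, Chapter 9]).** *If $\|F(B)\|\le\Lambda\|F\|_0$ for all $F$, then some Hermitian $Q$ satisfies $I\preceq Q\preceq\Lambda^2I$ and $B^*Q+QB\preceq0$.*

*Proof.* Paulsen's theorem states the following. If $\|G(T)\|\le\Lambda\sup_{|z|\le1}\|G(z)\|$ for all matrix polynomials $G$, then $\|XTX^{-1}\|\le1$ for some invertible $X$ with $\|X\|\|X^{-1}\|\le\Lambda$.

Apply it to $T=(I+B)(I-B)^{-1}$, using $F(z)=G(\frac{1+z}{1-z})$. Scale $X$ so that $\|X^{-1}\|=1$, and put $Q=X^*X$. Then $(I+B)^*Q(I+B)\preceq(I-B)^*Q(I-B)$, which is the claim. ∎

**Lemma 15 (Coarse estimate).** *If all rates of $B$ are at least $r>0$, then $\|F(B)\|\le3e^9d^3K\,\|F\|_{r/(6d)}$.*

*Proof.* Write $z=-s+i\xi$. For each eigenvalue $\lambda$, consider the set

$$\Delta_\lambda=\{z:|z-\lambda|^2\le4d\,s\,r_\lambda\}.$$

This is a disc with $\lambda$ in its interior. Its center has $s=s_0=(2d+1)r_\lambda$, and its radius is $\rho=(s_0^2-r_\lambda^2)^{1/2}$. On the disc, $s\ge s_0-\rho=r_\lambda^2/(s_0+\rho)>r_\lambda/(6d)$. Moreover,

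$$\int_{\partial\Delta_\lambda}\frac{|dz|}{s}=\frac{2\pi\rho}{r_\lambda}\le6\pi d.\tag{7}$$

For $\sigma>0$, let $b(\zeta)=\prod_\lambda(\zeta-\lambda)/(\zeta+\bar\lambda-2\sigma)$. The function $b(\zeta)(\zeta-B)^{-1}$ is analytic on $\operatorname{Re}\zeta\le\sigma$ and vanishes at infinity. On the line $\operatorname{Re}\zeta=\sigma$ we have $|b|=1$, and the Laplace transform gives $\|(\zeta-B)^{-1}\|\le K/\sigma$. By the maximum principle, for $s>0$ and $z$ outside the spectrum,

$$\|(z-B)^{-1}\|\le\frac{K}{\sigma|b(z)|}=\frac K\sigma\prod_\lambda\left(1+\frac{4(s+\sigma)(r_\lambda+\sigma)}{|z-\lambda|^2}\right)^{1/2}.$$

Let $z$ lie on the boundary of $\bigcup_\lambda\Delta_\lambda$, and take $\sigma=s/d$. For every $\lambda$ we have $4dsr_\lambda\le|z-\lambda|^2$, and hence $s^2\le(s-r_\lambda)^2+4sr_\lambda\le2|z-\lambda|^2$. Therefore

$$4(s+\sigma)(r_\lambda+\sigma)\le8sr_\lambda+8s^2/d\le18|z-\lambda|^2/d.$$

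It follows that $\|(z-B)^{-1}\|\le e^9dK/s$. Integrate $F(z)\otimes(z-B)^{-1}/(2\pi i)$ over this boundary, which lies on at most $d$ circles, and use (7). ∎

**Lemma 16 (Squared resolvent estimate).** *Let $\sigma>0$, and let $W$ be a bounded analytic matrix function on $\operatorname{Re}z<\sigma$. Suppose $\|W(z)\|\le h(s)$ on each line $\operatorname{Re}z=\sigma-s$, where $h$ is continuous and $h(s)\to0$ as $s\to\infty$. Then*

$$\|W(B)\|\le K^2\int_0^\infty\frac{h(s)}{s+\sigma}\,ds.$$

*Proof.* Fix $s>0$, and put $\tau=s+\sigma$ and $R_\xi=(\tau+i\xi-B)^{-1}$. Cauchy's formula, whose integrand here is $O(|z|^{-2})$, gives

$$W'(B-2sI)=\frac1{2\pi}\int_{\mathbb R}W(\sigma-s+i\xi)\otimes R_\xi^2\,d\xi.$$

By Plancherel's theorem,

$$\int_{\mathbb R}\|(I\otimes R_\xi)x\|^2d\xi=2\pi\int_0^\infty e^{-2\tau t}\|(I\otimes e^{tB})x\|^2dt\le\frac{\pi K^2}{\tau}\|x\|^2,$$

and the same holds for $R_\xi^*$. Pair the first identity with two vectors, move one resolvent onto each, and apply Cauchy–Schwarz. This yields $\|W'(B-2sI)\|\le K^2h(s)/(2\tau)$.

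By Lemma 15, $W(B-2sI)\to0$ as $s\to\infty$. Thus $W(B)=2\int_0^\infty W'(B-2sI)\,ds$, and the claim follows. ∎

**Lemma 17 (Few decay scales).** *Suppose that all rates of $B$ lie in $\bigcup_{k=1}^n[r_k,pr_k]$, where $r_k>0$ and $p\ge1$. Then, for an absolute constant $C$,*

$$\|F(B)\|\le CnK^2\log(2dpK)\,\|F\|_0.$$

*Proof.* Assume $\|F\|_0\le1$ and $r_1\ge\dots\ge r_n$. Let $\Sigma_0$ be the multiset of all eigenvalues, and let $\Sigma_k$ consist of those with rate less than $r_k$. Then $\Sigma_n$ is empty, and all rates in $\Sigma_{k-1}$ are at most $pr_k$. For $\sigma\ge0$ define

$$b_k^\sigma(z)=\prod_{\lambda\in\Sigma_k}\frac{z-\lambda}{z+\bar\lambda-2\sigma},\qquad W_k^\sigma(z)=F(z-\sigma)\big(b_k^\sigma(z)-b_{k-1}^\sigma(z)\big).$$

We have $b_n^0=1$, and $b_0^0(B)=0$ by Cayley–Hamilton. Hence

$$F(B)=\sum_{k=1}^nW_k^0(B).\tag{8}$$

Fix $k$, and put $\Lambda=3e^9d^3K$, $L=36d^2\Lambda^2$, and $\sigma=r_k/L$. The next two steps bound $W_k^\sigma(B)$ and its distance from $W_k^0(B)$.

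*The shifted term.* On $\operatorname{Re}z=\sigma-s$ with $s>0$, each factor of $b_k^\sigma$ or $b_{k-1}^\sigma$ has modulus at most $1$. It differs from $1$ by at most $2(r_\lambda+\sigma)/s\le4pr_k/s$. So Lemma 16 applies with $h(s)=\min(2,8dpr_k/s)$. Splitting the integral at $s=4dpr_k$ gives

$$\|W_k^\sigma(B)\|\le K^2\big(2+2\log(1+4dpL)\big).\tag{9}$$

*The error.* Put $\chi=b_{k-1}^0/b_k^0$ and

$$\psi_j=\frac{b_j^\sigma}{b_j^0}=\prod_{\lambda\in\Sigma_j}\frac{z+\bar\lambda}{z+\bar\lambda-2\sigma}.$$

Then $W_k^\sigma-W_k^0=Ub_k^0$, where

$$U=\big(F(z-\sigma)-F(z)\big)(1-\chi)+F(z-\sigma)\big((\psi_k-1)-\chi(\psi_{k-1}-1)\big).$$

On the left half-plane, $\chi$ and all factors of $\psi_j$ are analytic with modulus at most $1$, so $U$ is bounded and analytic. On $\operatorname{Re}z<-s$ we have $|\psi_j-1|\le2d\sigma/s$. Cauchy's estimate also gives $\|F(z-\sigma)-F(z)\|\le\sigma/s$ there. Thus $\|U\|_s\le6d\sigma/s$, and $\|U\|_{r_k/(6d)}\le\Lambda^{-2}$.

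The range of $b_k^0(B)$ lies in the sum $V$ of the generalized eigenspaces with rate at least $r_k$. The restriction $B|_V$ is again $K$-bounded. Lemma 15 for $B|_V$ and for $B$ gives

$$\|W_k^\sigma(B)-W_k^0(B)\|\le\|U(B|_V)\|\,\|b_k^0(B)\|\le(\Lambda\cdot\Lambda^{-2})\,\Lambda=1.$$

Combine this with (8) and (9), and note that $\log(1+4dpL)=O(\log(2dpK))$. ∎

## B Proofs

### B.1 Proofs for Quantitative Exponential Stability

**Proof of Lemma 2.** Take $\gamma$ from the premise, and choose $\delta=(k_1/k_2)\gamma$. The premise implies $k_1\le k_2$. Initially, therefore, $\|x\|^2<\gamma^2$ and $v<(k_1\gamma)^{2p}$.

On the domain $\|x\|^2\le\gamma^2$ we have $\dot v\le0$. Rule dI preserves $v<(k_1\gamma)^{2p}$ there, which implies $\|x\|^2<\gamma^2$. Rules dC, dW, and Enc thus prove $\|x\|^2<\gamma^2$ along the whole solution, and dC adds it to the domain.

Rule dbx with cofactor $-2k_3$ proves $y\ge0$. The term $g=k_1^{2p}y^p-v$ initially equals $k_2^{2p}\|x\|^{2p}-v\ge0$, and it satisfies $\dot g\ge-2pk_3g$. So dbx also proves $g\ge0$. After both are added by dC, the domain implies $\|x\|^{2p}\le y^p$ and $y\ge0$. Rule dW concludes $\|x\|^2\le y$. ∎

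**Proof of Lemma 5.** *i)* The bound forces $f(0)=0$. The derivative at $0$ of the time-$t$ flow is $e^{tA}$, so $\|e^{tA}\|\le Me^{-\beta t}$.

*ii)* The premise forces all terms of $v$ of degree below $2p$ to vanish. Hence $v(\varepsilon x)/(k_1\varepsilon)^{2p}$ converges to a form of degree $2p$ as $\varepsilon\to0$. Since $f(\varepsilon x)/\varepsilon\to Ax$, this form satisfies (1) with $\kappa=k_2/k_1$.

*iii)* Put $k_1=1$, and choose a rational $k_2$ strictly between $\kappa_p(A+\beta I)$ and $\alpha$. Multiply an optimal form for $A+\beta I$ by a constant slightly larger than $1$. By Euler's identity, the resulting form $v$ satisfies

$$1<v<k_2^{2p},\qquad\nabla v\cdot Ax\le-2p\beta v<-2pk_3v$$

on the unit sphere. The inequalities $1<v<k_2^{2p}$ and $\nabla v\cdot Ax<-2pk_3v$ persist there for a nearby rational form. For that form, homogeneity gives $\nabla v\cdot Ax+2pk_3v\le-\varepsilon\|x\|^{2p}$ for some $\varepsilon>0$. Near the origin, this margin absorbs $\nabla v\cdot(f(x)-Ax)=O(\|x\|^{2p+1})$. ∎

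### B.2 Proofs for Upper Bounds

**Proof of Theorem 6.** By lower semicontinuity it suffices to treat $A-\varepsilon I$ for $\varepsilon>0$. So assume that all eigenvalues of $A$ have positive rates $r_1,\dots,r_n$.

Let $B$ generate the semigroup $(e^{tA})^{\otimes p}$ on the symmetric tensors in $(\mathbb C^n)^{\otimes p}$. This space has dimension $d=\binom{n+p-1}{p}\le n^p$, and the semigroup is bounded by $K=M^p$. Each eigenvalue of $B$ is a sum of $p$ eigenvalues of $A$. Its rate lies in $[r_k,pr_k]$, where $r_k$ is the largest rate among the summands.

Lemmas 15 and 17 show that Lemma 14 applies with either of

$$\Lambda=3e^9d^3M^p,\qquad\Lambda=CnM^{2p}\,p\log(2nM),$$

where the second uses $2dpK\le(2nM)^p$. For real $x$, put $v(x)=\langle Qx^{\otimes p},x^{\otimes p}\rangle$. This is a real form of degree $2p$ with $\|x\|^{2p}\le v(x)\le\Lambda^2\|x\|^{2p}$. It is nonincreasing along $x'=Ax$, because $(e^{tA}x)^{\otimes p}=e^{tB}x^{\otimes p}$. Hence $\kappa_p(A)\le\Lambda^{1/p}$. ∎

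### B.3 Proofs for Lower Bounds

**Proof of Lemma 10.** The construction chooses frequencies, then signs, and then a norm. Assume $\eta<1-M^{-2}$.

*Frequencies.* The number of vectors $h\in\mathbb Z^N$ with $\|h\|_1\le2P$, including $0$, is at most

$$H=\binom{2N+2P}{2P}\le\big(e(1+N/P)\big)^{2P}.$$

For a uniformly random $\omega\in\{1,\dots,H\}^N$ and a fixed $h\ne0$, the probability of $h\cdot\omega=0$ is at most $1/H$. So there is an $\omega$ with $h\cdot\omega\ne0$ whenever $0<\|h\|_1\le2P$.

On $\mathbb C^N=\mathbb R^{2N}$, let $J=\operatorname{diag}(i\omega_1,\dots,i\omega_N)$. The flow multiplies a monomial $u^a\bar u^b$ by $e^{it(a-b)\cdot\omega}$. If its degree is at most $2P$, its orbit mean is zero unless $a=b$. The orbit mean of any polynomial of degree at most $2P$ therefore depends only on $|u_1|,\dots,|u_N|$.

*Signs.* For independent uniform signs $\epsilon_k$, let $\phi(t)=N^{-1}\sum_k\epsilon_k\cos(\omega_kt)$. For each $t$, Hoeffding's inequality bounds the probability of $|\phi(t)|>\eta/2$ by $2e^{-N\eta^2/8}$.

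Take a grid on $\mathbb R/2\pi\mathbb Z$ with spacing at most $\eta/H$ and at most $8H/\eta$ points. Condition (5) gives $(16H/\eta)e^{-N\eta^2/8}<1$, so some choice of signs has $|\phi|\le\eta/2$ on the grid. Since $|\phi'|\le H$, it has $|\phi|\le\eta$ everywhere.

Put $e_+=(1,\dots,1)/\sqrt N$ and $e_-=(\epsilon_1,\dots,\epsilon_N)/\sqrt N$. In the standard real inner product, with norm $|\cdot|$, these are unit vectors with

$$|e_+\cdot e^{tJ}e_-|=|\phi(t)|\le\eta\qquad\text{for all }t.\tag{10}$$

*Norm.* Let $\mu^2=M^2/(1+M^2\eta)$, so that $1<\mu<M$. Define

$$\|u\|^2=|u|^2+(\mu^2-1)(u\cdot e_+)^2-(1-\mu^{-2})(u\cdot e_-)^2.$$

This is a Euclidean norm with $\|u\|^2\ge\mu^{-2}|u|^2$. Applying (10) to the unit vectors $e^{-tJ}e_+$ and $e_-$ gives

$$(e^{tJ}u\cdot e_+)^2+(u\cdot e_-)^2\le(1+\eta)|u|^2.$$

Consequently,

$$\begin{aligned}\|e^{tJ}u\|^2&\le|u|^2+(\mu^2-1)\big((1+\eta)|u|^2-(u\cdot e_-)^2\big)\\&=\mu^2\big(|u|^2-(1-\mu^{-2})(u\cdot e_-)^2\big)+(\mu^2-1)\eta|u|^2\\&\le\mu^2(1+\mu^2\eta)\|u\|^2\le M^2\|u\|^2.\end{aligned}$$

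Thus $J$ is $M$-bounded. The vectors $u_\pm=e_\pm/\|e_+\|$ have the same coordinate moduli, so $J$ has gap $\varrho=\|e_+\|/\|e_-\|$ up to order $P$. By (10) at $t=0$,

$$\mu^2-\eta^2\le\|e_+\|^2\le\mu^2,\qquad\mu^{-2}\le\|e_-\|^2\le\mu^{-2}+\mu^2\eta^2.$$

Hence $\varrho\le M^2$, and $\varrho\ge M^2(1-C_M\eta)$ for all sufficiently small $\eta$, with constants depending only on $M$. ∎

**Proof of Lemma 11.** Let $a_k=\exp(-tq^{k-m-1})$ for $1\le k\le m$, and let $a_{m+1}=0$. Then $e^{tS_q}=\sum_k(a_k-a_{k+1})\Pi_k$. For $t\ge0$ the coefficients are nonnegative with sum at most $1$. So $S_q$ and $A_q=J\oplus S_q$ are $M$-bounded.

Choose $q\to\infty$ along a sequence realizing the limit inferior, such that the optimal forms for $A_q$ converge to a form $v$. Then

$$(\|u\|^2+\|y\|^2)^p\le v(u,y)\le\alpha^{2p}(\|u\|^2+\|y\|^2)^p.$$

For fixed $t\ge0$ we have $e^{tA_q}\to e^{tJ}\oplus I$. Thus $v(e^{tJ}u,y)\le v(u,y)$ for all $u,y$, and periodicity forces equality. For $t_j=2\pi\lfloor q^{m-j+1/2}\rfloor$ we have $e^{t_jA_q}\to I\oplus\Pi_j$. Thus $v(u,\Pi_jy)\le v(u,y)$.

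For each $y$, the polynomial $v(\cdot,y)$ has degree at most $2P$ and is constant on orbits of $J$. Definition 8 gives $v(u_+,y)=v(u_-,y)$. Let $w(y)$ be this common value. The lower bound in (6) follows by evaluating at $u_+$, and the upper bound by evaluating at $u_-$. ∎

**Proof of Lemma 12.** Put $\psi=\arccos(1/M)$, $\theta=2\psi/\pi$, and $\nu(t)=|\cot(t/2)|^\theta$. Let $Y$ be the real span of $y_k=e^{ikt}$, $1\le k\le m$, in $L^2((-\pi,\pi),\nu\,dt)$. The inner products are real because $\nu$ is even.

The function $h(z)=(\frac{1+z}{1-z})^\theta$ lies in the Hardy space $H^1$, since $\theta<1$. Its boundary values are $\nu e^{\pm i\psi}$, so $|\nu-h\cos\psi|=\nu\sin\psi$.

For $y\in Y$, let $g=\Pi_jy$ and $g'=y-g$. Then $g'\bar g$ is a polynomial in $e^{it}$ without constant term, so $\int g'\bar g\,h\,dt=0$. It follows that

$$|\langle g',g\rangle|=\Big|\int g'\bar g\,(\nu-h\cos\psi)\,dt\Big|\le\sin\psi\,\|g'\|\|g\|.$$

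Therefore $\|y\|^2\ge\cos^2\psi\,\|g\|^2$, which is $\|\Pi_j\|\le M$.

On $|t|\le1/m$ we have $|y^+(t)|\ge2m/\pi$ and $\nu(t)\ge m^\theta$. So $\|y^+\|^2\ge(8/\pi^2)m^{1+\theta}$. Translating $t$ by $\pi$ gives

$$\|y^-\|^2\le\int_{-\pi}^{\pi}\min(m^2,\pi^2/t^2)\,|\tan(t/2)|^\theta\,dt=O_M(m^{1-\theta}).$$

Hence $R\ge c_Mm^\theta$. ∎

**Proof of Lemma 13.** Scale the basis so that $\|y^+\|=1$ and $\|y^-\|=1/R$. By (6), $1\le w(0)\le\Gamma$.

For $y=ay^++by^-$, the difference $w(\Pi_ky)-w(\Pi_{k-1}y)$ is a nonnegative polynomial in $(a,b)$. It vanishes on the line $a+(-1)^kb=0$. It is therefore $(a+(-1)^kb)^2$ times a nonnegative polynomial. Summing over $k$ gives

$$w(ay^++by^-)-w(0)=(a+b)^2g_+(a,b)+(a-b)^2g_-(a,b),\tag{11}$$

where $g_\pm\ge0$ have degree at most $2p-2$.

Fix $a>0$ by $(1+a^2)^p=2\Gamma$, and put $g(b)=g_+(a,b)+g_-(a,b)$. Taking $b=0$ in (11) and using (6) gives

$$a^2g(0)\ge\Gamma.\tag{12}$$

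Let $R_0=R/(\sqrt2M^2)$ and $E=(2\Gamma)^{2M^4}$. Since $pa^2\le2\Gamma$, it suffices to prove

$$R_0^2\le128\,p^2a^2E.\tag{13}$$

This is immediate if $R_0<8pa$, so assume $R_0\ge8pa$.

For $|b|\ge2a$ we have $(a\pm b)^2\ge b^2/4$. Bernoulli's inequality gives $(1+2M^4a^2)^p\le E$. So (11) and (6) imply

$$\tfrac14b^2g(b)\le\Gamma\big(1+2M^4a^2+b^2/R_0^2\big)^p\le\Gamma E\,(1+b^2/R_0^2)^p.$$

The function $T(t)=\cos^{2p}(t)\,g(R_0\tan t)$ extends to a nonnegative, $\pi$-periodic trigonometric polynomial of degree at most $2p$. For $1/(4p)\le|t|<\pi/2$, the value $b=R_0\tan t$ satisfies $|b|\ge R_0/(4p)\ge2a$. Hence

$$T(t)\le64p^2\Gamma E/R_0^2$$

for these $t$, and by continuity for $|t|=\pi/2$.

Modulo $\pi$, every point is within $1/(4p)$ of such a $t$. Bernstein's inequality $\|T'\|_\infty\le2p\|T\|_\infty$ now yields

$$\|T\|_\infty\le64p^2\Gamma E/R_0^2+\tfrac12\|T\|_\infty.$$

Thus $g(0)=T(0)\le128p^2\Gamma E/R_0^2$. Together with (12), this proves (13). ∎

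**Proof of Theorem 7.** An example of dimension less than $n$ can be padded with a zero block.

*i)* Take $J$ from Example 9, so that $\varrho=M$. Let $y_1,y_2$ be unit vectors with inner product $\tau=\sqrt{1-M^{-2}}$. Then $\|\Pi_1\|=M$.

Suppose that $\liminf_q\kappa_p(J\oplus S_q)\le M$ for some $p$. Lemma 11 gives $w$ satisfying (6) with $\Gamma=1$. Expanding at $0$ shows that $w=1+pQ+O(\|y\|^3)$ for a quadratic form $Q$ with

$$\|y\|^2\le Q(y)\le M^2\|y\|^2,\qquad Q(\Pi_1y)\le Q(y).$$

Since $Q(y_1+sy_2)\ge Q(y_1)$ for all real $s$, the vectors $y_1,y_2$ are orthogonal for $Q$. Therefore

$$2+2\tau\le Q(y_1+y_2)=Q(y_1-y_2)\le M^2(2-2\tau)=\frac{2}{1+\tau},$$

which is impossible. So for large $q$, we have $\kappa_p(J\oplus S_q)>M$ for all $p\le P$.

*ii)* Fix $\eta\le\eta_M$ with $M^2(1-C_M\eta)>\alpha$. Put $N=\lfloor n/2\rfloor$ and $P=\lfloor c'n\rfloor$. Since $c'\log(e(1+1/c'))\to0$ as $c'\to0$, condition (5) holds for a small fixed $c'$ and all large $n$. Apply Lemma 10 and (4).

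*iii)* Take $\theta$ from Lemma 12, and put

$$c=\frac{\theta}{7M^4},\qquad P=\lfloor n^c\rfloor,\qquad\eta=n^{-1/3},\qquad N=\lfloor n/4\rfloor,\qquad m=n-2N.$$

Since $c<1/3$, condition (5) holds for large $n$, and $P\eta\to0$. Take $J$ from Lemma 10 and the basis from Lemma 12.

Suppose that $\liminf_q\kappa_p(J\oplus S_q)\le M^2n^{c/p}$ for some $p\le P$. For large $n$, Lemma 11 then gives (6) with

$$\Gamma\le n^{2c}(1-C_M\eta)^{-2P}\le2n^{2c}.$$

Lemma 13 yields $R^2=O_M(n^{c(4M^4+3)})=O_M(n^\theta)$, uniformly in $p\le P$. But $R^2\ge c_M^2(n/2)^{2\theta}$, a contradiction for large $n$. Since only finitely many $p$ are involved, a single large $q$ works for all of them. ∎

### B.4 Proof of the Threshold Theorem

**Proof of Theorem 4.** *Upper bounds.* By Lemma 5 i) and iii), it suffices to find $p$ for which the right-hand side of (2) or (3) is less than $\alpha$.

For $p=kn$ we have $\binom{n+p-1}{p}\le(e(1+k))^n$. Taking $C\ge1$, bound (2) is then at most $M(Ce^3(1+k)^3)^{1/k}$, which tends to $M$ as $k\to\infty$. So $D(n,M,\alpha)=O(n)$ for every $\alpha>M$.

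For $\alpha>M^2$, take $p=\lceil2\log n/\log(\alpha/M^2)\rceil$. For large $n$ we have $Cnp\log(2nM)<n^2$. Bound (3) is then less than $M^2n^{2/p}\le\alpha$.

*Lower bounds.* Each matrix $A$ in Theorem 7 satisfies finitely many strict lower bounds on the numbers $\kappa_p(A)$. For rational $\varepsilon>0$, choose a rational matrix $A_\varepsilon$ within distance $\varepsilon/M$ of $A-2\varepsilon I$. Variation of constants and Grönwall's inequality give $\|e^{tA_\varepsilon}\|\le Me^{-\varepsilon t}$.

By lower semicontinuity, the strict bounds persist for $A_\varepsilon$ when $\varepsilon$ is small. They also hold for $A_\varepsilon/\varepsilon$, and the rational linear ODE $x'=\varepsilon^{-1}A_\varepsilon x$ has the bound $(M,1)$. By Lemma 5 ii), they are lower bounds on $k_2/k_1$ in every valid instance of the corresponding rule for this ODE.

Theorem 7 i), with $P$ arbitrary, now gives part i). Theorem 7 ii) gives part ii). Theorem 7 iii) gives part iii), since $M^2n^{c/p}>M^2$. It also gives part iv), because for large $n$ every $p\le c\log n/\log(\alpha/M^2)$ satisfies both $p\le n^c$ and $M^2n^{c/p}\ge\alpha$. ∎
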